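# A Short Proof of Linear Convergence for the Method of Relaxations on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marié and Herbster bounded the convergence rates of three relaxation algorithms for learning on a graph in terms of the Laplacian spectrum. We derive all three bounds from one chain of inequalities in the $l_1$-norm of the error. The proof uses only the Rayleigh inequalities, one application of Cauchy–Schwarz, and completion of the square. It needs no reduced problem, no eigenvalue of a restricted matrix and no separate argument for the zero-sum constraint, and it improves two of the three constants. The printed statement for the regularized problem needs a correction: we give it, and determine for which regularization parameters the printed constant is valid.

**Keywords:** Semi-supervised learning on graphs, method of relaxations, Gauss–Southwell rule.

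## 1 Introduction

Suppose that a few vertices of a graph carry labels and that the other labels are to be predicted. A standard semi-supervised approach selects the function of least Laplacian energy among those that agree with the known labels [ZGL03]. The *method of relaxations* approaches this function by local averaging. Its greedy form always corrects the vertex where the energy has the steepest slope.

Marié and Herbster [MH06, Theorem 5] give linear convergence rates for three versions of the method: plain, regularized, and constrained to functions of zero sum. They eliminate the constraints, bound the extreme eigenvalues of the reduced Hessians, and apply the theory of strongly convex minimization. In the zero-sum case the reduced Hessian is singular, and they carry out a second descent analysis with a projection after each step.

We know of no other written proof of their theorem, but a shorter one can be assembled from later work. Nutini et al. [NSL+15, §§3–4] and Frommer and Szyld [FS22, Theorem 2] give brief analyses of greedy coordinate descent. These take the convexity modulus of the reduced problem as an input, so a spectral lemma is still needed, and they do not apply directly to a singular Hessian. The zero-sum case can be reached through space splittings [GO12] or atomic norms [LRK+18], once the constants of those frameworks have been estimated. Other work treats different algorithms, namely two-coordinate updates under a sum constraint [RMS+23] and relaxation at random vertices [GPZ25].

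Our proof replaces these stages with two observations about the error $\mathbf h$.

1. In all three problems, $\mathbf h$ is a combination of the search directions whose coefficients are *its own entries*. Linear dependence among the directions, which causes the singular Hessian, is therefore harmless.
2. Both terms in the variance of $\mathbf h$ are controlled by $\|\mathbf h\|_1$. One use of Cauchy–Schwarz therefore replaces both the restricted eigenvalue estimate and the comparison of gradient norms.

The tools themselves are not new. Bounding an inner product through an $l_1$ expansion is standard in greedy approximation [DT96]. Measuring convexity in the $l_1$-norm is the idea of [NSL+15], and the second inequality of our (7) is the scalar form of their (8). Applying Cauchy–Schwarz to the variance of a function with restricted support is familiar from Markov chains; see for instance [GMT06]. Our contribution is to combine them on the original graph, where the intermediate results become unnecessary.

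Section 2 fixes notation. Section 3 describes the algorithms, and Sect. 3.3 contains the whole convergence proof. Section 4 collects remarks. Appendix A examines the printed statement for the regularized problem, which is false as it stands. Appendix B checks that our zero-sum update is the one in [MH06].

## 2 Notation and Laplacian Spectrum

Let $G$ be a connected simple graph on $\{1,\dots,n\}$, with degrees $d_i$, maximum degree $\Delta$ and Laplacian $\mathbf L$, so that $\mathbf x^\top\mathbf L\mathbf x=\sum_{(i,j)\in E(G)}(x_i-x_j)^2$. We write $\mathbf e_i$ for the coordinate vectors and $\mathbf 1_S$ for the indicator vector of a set $S$.

The eigenvalues of $\mathbf L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its kernel consists of the constant vectors. Expanding $\mathbf x\in\mathbb R^n$ in an orthonormal eigenbasis gives the Rayleigh inequalities

$$\lambda_2\Big(\|\mathbf x\|_2^2-\frac1n\Big(\sum_j x_j\Big)^2\Big)\;\le\;\mathbf x^\top\mathbf L\mathbf x\;\le\;\lambda_n\|\mathbf x\|_2^2 . \tag{1}$$

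## 3 Relaxation Algorithms

### 3.1 Learning on a Graph

Vertices $1,\dots,l$ have labels $y_1,\dots,y_l$, where $1\le l<n$. Let $U$ be the set of the other $m:=n-l$ vertices. For $a\ge0$ put

$$\langle\mathbf f,\mathbf g\rangle:=\mathbf f^\top(\mathbf L+a\mathbf I_n)\mathbf g,\qquad F(\mathbf g):=\langle\mathbf g,\mathbf g\rangle .$$

Each of the three problems minimizes $F(\mathbf g)$ subject to $g_i=y_i$ for $i\le l$:

- **(P1)** has $a=0$, so that $F(\mathbf g)=\|\mathbf g\|_{\mathbf L}^2:=\mathbf g^\top\mathbf L\mathbf g$.
- **(P2)** has $a>0$.
- **(P3)** has $a=0$ and the further constraint $\sum_j g_j=0$. Here we assume $m\ge2$, since otherwise only one function is feasible.

The difference of two feasible functions vanishes outside $U$, and in (P3) it also has zero sum. Since $G$ is connected and $l\ge1$, the form $F$ is positive definite on such differences. Each problem thus has a unique solution $\mathbf g^*$.

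### 3.2 Update Rules

The search direction at a vertex $j\in U$ is

$$\mathbf u_j:=\mathbf e_j\quad\text{for (P1) and (P2)},\qquad\qquad \mathbf u_j:=\mathbf e_j-\tfrac1m\mathbf 1_U\quad\text{for (P3)}.$$

Moving along $\mathbf u_j$ preserves feasibility. As in [MH06], we call $|\langle\mathbf g,\mathbf u_j\rangle|$ the *tension* at $j$. One step selects any vertex $i\in U$ of maximal tension $T$ and minimizes $F$ along $\mathbf u_i$. Completing the square in $t\mapsto F(\mathbf g+t\mathbf u_i)$ gives

$$\mathbf g^+=\mathbf g-\frac{\langle\mathbf g,\mathbf u_i\rangle}{F(\mathbf u_i)}\,\mathbf u_i,\qquad F(\mathbf g)-F(\mathbf g^+)=\frac{T^2}{F(\mathbf u_i)} . \tag{2}$$

*Note:* these are the steepest coordinate descent algorithms with exact line search of [MH06]. The $\mathbf u_j$ are the columns of the matrices $\mathbf R$ and $\mathbf Q$ that parametrize the feasible sets there, so the partial derivatives in those parameters are $2\langle\mathbf g,\mathbf u_j\rangle$. For (P1) and (P2), rule (2) replaces $g_i$ by the sum of the neighboring values divided by $d_i+a$.

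### 3.3 Convergence of the Relaxation Algorithms

**Theorem 1.** *From any feasible starting point $\mathbf g^{(0)}$, the iterates of (2) satisfy*

$$F(\mathbf g^{(k)})-F(\mathbf g^*)\le c^k\big(F(\mathbf g^{(0)})-F(\mathbf g^*)\big)\qquad(k\ge0), \tag{3}$$

*where*

$$c=1-\frac{\frac ln\lambda_2+a}{(n-l)(\Delta+a)}\quad\text{for (P1) and (P2)},\qquad c=1-\frac{\lambda_2}{(n-l-1)\lambda_n}\quad\text{for (P3)}.$$

**Corollary 1** ([MH06, Theorem 5], with (P2) corrected). *Inequality (3) holds for (P1), (P2) and (P3), respectively, with*

$$c=1-\frac{l\lambda_2}{(n^2-l^2)\lambda_n},\qquad c=1-\frac{\frac l{n+l}\lambda_2+a}{(n-l)(\lambda_n+a)},\qquad c=1-\frac{\lambda_2}{(n-l-1)\lambda_n}.$$

*Proof of Theorem 1.* Let $\mathbf g$ be feasible, and put $\mathbf h:=\mathbf g-\mathbf g^*$ and $s:=\|\mathbf h\|_1$. The error $\mathbf h$ vanishes outside $U$ and has zero sum in (P3). Hence, in all three problems,

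$$\mathbf h=\sum_{j\in U}h_j\mathbf u_j,\qquad\text{and so}\qquad\langle\mathbf g,\mathbf h\rangle\le Ts . \tag{4}$$

Cauchy–Schwarz on $U$ gives $\|\mathbf h\|_2^2\ge s^2/m$. Also $|\sum_jh_j|$ is at most $s$, and is zero in (P3). By (1),

$$F(\mathbf h)\ge\frac{\lambda_2+a}{m}\,s^2-\frac{\lambda_2}{n}\Big(\sum_jh_j\Big)^2\ge\kappa s^2,\qquad
\kappa:=\begin{cases}\big(\frac ln\lambda_2+a\big)/m&\text{(P1), (P2)}\\[2pt] \lambda_2/m&\text{(P3).}\end{cases} \tag{5}$$

We have $F(\mathbf e_i)=d_i+a$, and $\|\mathbf u_i\|_2^2=1-\frac1m$ in (P3). By (1) again,

$$F(\mathbf u_i)\le\beta,\qquad
\beta:=\begin{cases}\Delta+a&\text{(P1), (P2)}\\[2pt] \lambda_n(m-1)/m&\text{(P3).}\end{cases} \tag{6}$$

Now expand $F(\mathbf g^*)=F(\mathbf g-\mathbf h)$:

$$F(\mathbf g)-F(\mathbf g^*)\;=\;2\langle\mathbf g,\mathbf h\rangle-F(\mathbf h)\;\le\;2Ts-\kappa s^2\;\le\;\frac{T^2}{\kappa}\;\le\;\frac\beta\kappa\big(F(\mathbf g)-F(\mathbf g^+)\big). \tag{7}$$

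The first inequality uses (4) and (5), the second is $(T-\kappa s)^2\ge0$, and the third uses (2) and (6).

Rearranging gives $F(\mathbf g^+)-F(\mathbf g^*)\le c\,(F(\mathbf g)-F(\mathbf g^*))$, where $c=1-\kappa/\beta$ is the stated constant. Taking $\mathbf g\ne\mathbf g^*$ shows that $c\ge0$, and (3) follows by induction. □

*Proof of Corollary 1.* Taking $\mathbf x=\mathbf e_i$ in (1) shows that $\Delta\le\lambda_n$. Replacing $\Delta$ by $\lambda_n$ and $\frac ln$ by $\frac l{n+l}$ in Theorem 1 can only increase $c$. □

### 3.4 Summary

Table 1 lists $1-c$, the fraction of the gap $F(\mathbf g)-F(\mathbf g^*)$ that each step is guaranteed to remove.

**Table 1.** Guaranteed Progress per Step

| Pb. | As printed in [MH06] | Theorem 1 |
|---|---|---|
| **P1** | $\dfrac{l\lambda_2}{(n+l)(n-l)\lambda_n}$ | $\dfrac{l\lambda_2}{n(n-l)\Delta}$ |
| **P2** | $\dfrac{\frac l{n+l}\lambda_2+a}{(n-l)\lambda_n+a}$ (see Appendix A) | $\dfrac{\frac ln\lambda_2+a}{(n-l)(\Delta+a)}$ |
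| **P3** | $\dfrac{\lambda_2}{(n-l-1)\lambda_n}$ | $\dfrac{\lambda_2}{(n-l-1)\lambda_n}$ |

## 4 Discussion and Remarks

**Tightness.** The constants of Theorem 1 are attained for $k=1$ on the complete graph, where $\lambda_2=\lambda_n=n$ and $\Delta=n-1$. Take all labels zero, so that $\mathbf g^*=\mathbf 0$.

For (P1) and (P2), start at $\mathbf 1_U$. The gap is $m(l+a)$, every tension is $l+a$, and the step gains $(l+a)^2/(n-1+a)$.

For (P3) with $m$ even, start with value $1$ on half of $U$ and $-1$ on the other half. The gap is $nm$, every tension is $n$, and the step gains $nm/(m-1)$. In both cases the gain is exactly $1-c$ times the gap.

**Bounding the Error at the Vertices.** Optimality gives $\langle\mathbf g^*,\mathbf h\rangle=0$, so the gap equals $F(\mathbf h)$. Thus (3) and (5) also bound the total error:

$$\|\mathbf g^{(k)}-\mathbf g^*\|_1^2\le\frac{c^k}{\kappa}\big(F(\mathbf g^{(0)})-F(\mathbf g^*)\big).$$

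**Generalizations.** The proof does not use the assumption of [MH06] that $U$ induces a connected subgraph. It applies unchanged to positive edge weights, with $\Delta$ the largest weighted degree. It also covers the regularized zero-sum problem of [MH06, §A.5]: replace $\lambda_2,\lambda_n$ by $\lambda_2+a,\lambda_n+a$ in the (P3) values of $\kappa$ and $\beta$.

## 5 Conclusion

If the largest tension is $T$, the energy lies within $T^2/\kappa$ of its minimum, and the next step lowers it by at least $T^2/\beta$. Both constants come directly from the Laplacian of the whole graph. The three learning problems differ only in the values of these two numbers.

## A The Printed Statement for (P2)

For (P2), Theorem 5 of [MH06] differs from Corollary 1 in two places. It measures the gap with $\|\cdot\|_{\mathbf L}^2$ instead of the objective $F$, and its constant is

$$\tilde c=1-\frac{\frac l{n+l}\lambda_2+a}{(n-l)\lambda_n+a}.$$

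Both appear to be misprints, since the argument given there leads to Corollary 1. We show that neither can be kept in general. This appendix is not used in Sect. 3.

### A.1 The Energy

Let $G$ be a single edge, with $y_1=1$, $\mathbf g^{(0)}=(1,1)$ and any $a>0$. One step reaches $\mathbf g^*=(1,\frac1{1+a})$, so $\|\mathbf g^{(1)}\|_{\mathbf L}^2-\|\mathbf g^*\|_{\mathbf L}^2=0$. However, $\|\mathbf g^{(0)}\|_{\mathbf L}^2-\|\mathbf g^*\|_{\mathbf L}^2<0$ and $\tilde c=\frac4{3(2+a)}>0$. The inequality with $\|\cdot\|_{\mathbf L}^2$ therefore fails.

### A.2 The Constant

**Proposition 1.** *Fix $a>0$. Inequality (3) holds for (P2) with $c=\tilde c$, for all graphs, labels and feasible starting points, if and only if $a\le1$.*

*Proof.* Suppose $a\le1$. We use the bound $\lambda_n\ge\Delta+1$ of [GM94]. To verify it, let $\mathbf x$ equal $\Delta$ at a vertex of maximum degree, $-1$ at its neighbors and $0$ elsewhere. Then $\mathbf x^\top\mathbf L\mathbf x\ge\Delta(\Delta+1)^2$ and $\|\mathbf x\|_2^2=\Delta(\Delta+1)$, so (1) gives the bound. Hence $m(\Delta+a)\le m\lambda_n+a$, and the constant of Theorem 1 is at most $\tilde c$.

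Suppose $a>1$. Take the star with $m\ge2$ leaves and give one leaf the label $0$. Then $l=1$, $n=m+1$, $\lambda_2=1$, $\lambda_n=m+1$ and $\mathbf g^*=\mathbf 0$.

Put $b:=m+a$, and let $\mathbf g$ equal $b$ at the center and $b+1$ at the unlabelled leaves. Then $\langle\mathbf g,\mathbf e_j\rangle=ab+a+1=T$ for every $j\in U$, so $F(\mathbf g)=T(mb+m-1)$. Relaxing the center gains $T^2/b$. As $m\to\infty$, the fraction of the gap removed is

$$\frac{ab+a+1}{b(mb+m-1)}=\frac a{m^2}+\frac{1-a^2}{m^3}+O(m^{-4}),$$

whereas

$$1-\tilde c=\frac{\frac1{m+2}+a}{m(m+1)+a}=\frac a{m^2}+\frac{1-a}{m^3}+O(m^{-4}).$$

Since $a^2>a$, inequality (3) fails at $k=1$ for large $m$. The failure does not depend on how ties are broken. A slight increase of the central value makes the center the only vertex of maximal tension, and the strict violation persists by continuity. □

## B The Explicit Update for (P3)

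Let $S(i)$ be the sum of $\mathbf g$ over the neighbors of $i$, and let $d_i^{(K)}$ be the number of labelled neighbors of $i$. Let $E(K,U)$ be the set of edges $(p,q)$ with $p\le l<q$, and put $\Phi_i:=2d_i^{(K)}-|E(K,U)|/m$. Expanding $\mathbf u_i=\mathbf e_i-\frac1m\mathbf 1_U$ gives

$$F(\mathbf u_i)=d_i-\frac{\Phi_i}m,\qquad\langle\mathbf g,\mathbf u_i\rangle=d_ig_i-S(i)+\frac1m\sum_{(p,q)\in E(K,U)}(g_p-g_q).$$

With $t:=-\langle\mathbf g,\mathbf u_i\rangle/F(\mathbf u_i)$, rule (2) first replaces $g_i$ by

$$g_i+t=\frac{S(i)-\frac{\Phi_i}m\,g_i-\frac1m\sum_{(p,q)\in E(K,U)}(g_p-g_q)}{d_i-\frac{\Phi_i}m}.$$

The entries now sum to $t$, and the rule then subtracts $t/m$ at every vertex of $U$. These two operations are equations (21) and (22) of [MH06].
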